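# Competitive Teams with Estimated Mean-Fields Have a Hierarchy of Large-Population Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Zero-sum mean-field team games are usually solved through an infinite-population game in which all agents know the exact population distributions. In deployment, agents hold private estimates, and policies are made Lipschitz to tolerate the errors. We determine what a team of $N$ agents can guarantee under either restriction, for arbitrary Lipschitz dynamics and rewards. If the estimation error is $N^{-a}$, or the permitted Lipschitz constant is $N^{a}$, the max-min value converges to a limit $J_k$ with $k=\lfloor 1/(2a)\rfloor$, except possibly at the transition points $a=\frac12,\frac14,\frac16,\dots$. Here $J_k$ is the lower value of a deterministic game in which the team must respond continuously to the opponent's last $k$ moves. The standard mean-field value is $J_0$, and arbitrarily many of the transitions occur in games with two states per team. The upper bound covers non-identical policies with perfect recall. It is attained by identical policies that display one bit per step and amplify their own sampling noise into a common coin. Finally, for a family of two-step games with pairwise rewards, we show that the standard value survives estimation exactly when an associated map is null-homotopic. Consequently, no algorithm can approximate the limit value, even for two-step games.

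## 1 Introduction

In a zero-sum mean-field team game (ZS-MFTG), two large teams compete while the agents of each team cooperate. Guan, Afshari and Tsiotras [1] showed that, with Markov policies and exact observation of both empirical distributions, the lower value is within $O(N^{-1/2})$ of that of a deterministic game between two coordinators. This reduction underlies scalable learning methods such as MF-MAPPO, due to Jeloka, Guan and Tsiotras [2].

Exact observation is rarely available, so agents use **private estimates** of the distributions [2, 3]. To tolerate the errors, [2] trains **Lipschitz policies** by gradient regularization. Its Proposition 2 shows that feeding $\varepsilon$-accurate estimates to a given Lipschitz policy pair changes the payoff by at most $K\varepsilon+O(N^{-1/2})$, where $K$ depends on the Lipschitz constants.

That guarantee compares a policy pair with itself. It leaves open whether any Lipschitz policy, or any policy based on private estimates, comes close to the value of the game. The difficulty is that agents with different estimates may disagree about a collective decision, and an opposing team can steer the game to the point where they do.

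We answer this question by identifying the limit of the optimal value.

> **Contributions.**
>
> (i) We identify the large-population limit for every non-critical polynomial rate of the estimation error or of the Lipschitz constant (Theorem 1). The limits form a hierarchy $J_0\ge J_1\ge\cdots$, and every inequality can be strict (Proposition 1).
>
> (ii) We prove a finite-population upper bound for all decentralized policies (Theorem 2), and match it asymptotically with identical policies (Theorem 3).
>
> (iii) For interception games on graphs, we give an exact topological criterion for $J_1=J_0$ (Theorem 4). It implies that the limit cannot be approximated by any algorithm, and that no computable population size suffices to approach it (Theorem 5).
>
> (iv) We show that a public coin, or a concavity condition, removes the loss (Proposition 2).

**Table 1: Comparison with related work.**

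| Work | Opposing team | Private observations | Limit of the optimal value |
|---|---|---|---|
| Guan et al. [1] | ✓ | ✗ | ✓ |
| Jeloka et al. [2], Section 4 | ✓ | ✓ | ✗ |
| Benjamin and Abate [3] | ✗ | ✓ | ✗ |
| Bayraktar and Kara [4] | ✗ | ✓ | ✓ |
| **This paper** | ✓ | ✓ | ✓ |

**Related Work.** Table 1 lists the closest results; its middle column refers to observations of the aggregate or common state. Benjamin and Abate [3] construct decentralized estimators for single-population mean-field games. Bayraktar and Kara [4] prove convergence at rate $N^{-1/2}$ for one team that observes a hidden state through a fixed noisy channel. Neither setting has an opposing team. Appendix A credits the ideas we borrow from differential games and distributed computing.

## 2 Problem Formulation and Mean-Field Approximation

The Blue team has $N$ agents with finite state and action spaces $\mathcal X,\mathcal U$. The Red team has $N'$ agents with finite spaces $\mathcal Y,\mathcal V$, where $N/\kappa\le N'\le\kappa N$ for a fixed $\kappa$. Initial states are independent, with laws $\mu_0$ and $\nu_0$. The empirical distributions (EDs) at time $t$ are $\mu^N_t$ and $\nu^N_t$.

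We write $\mathcal P(E)$ for the distributions on $E$ and $|\cdot|$ for the $\ell^1$ norm. Constants $C$ may change between lines. They depend only on the game, and not on $N$, $\varepsilon$ or the policies.

**Dynamics and Rewards.** Given the current states and actions, agents move independently according to kernels $f_t(\cdot\mid x,u,\mu^N_t,\nu^N_t)$ and $g_t(\cdot\mid y,v,\mu^N_t,\nu^N_t)$. Blue maximizes and Red minimizes $\mathbb E\sum_{t=0}^T r_t(\mu^N_t,\nu^N_t)$.

**Assumption 1 (Lipschitz Model).** As in [1, 2], the functions $f_t,g_t,r_t$ are Lipschitz in $(\mu,\nu)$.

**Information Structure.** We allow Blue to communicate anonymously. With its action at time $t$, each Blue agent chooses a message from a finite alphabet $\mathcal M\supseteq\{0,1\}$, which it displays at time $t+1$. All agents display $0$ at time $0$. Messages affect neither transitions nor rewards. Let $\theta^N_t$ be their ED, and let
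$$Z_t=(\mu^N_t,\nu^N_t,\theta^N_t)\in\mathcal Z:=\mathcal P(\mathcal X)\times\mathcal P(\mathcal Y)\times\mathcal P(\mathcal M)\subset\mathbb R^d .$$

Every agent remembers its own states and choices, and randomizes privately. Agents in a team may use different policies. Red agents observe $Z_{0:t}$. For $\varepsilon\in(0,1]$ we consider two classes of Blue policies.

- **(E) Private estimates.** Agent $i$ observes $\hat Z_{i,s}=Z_s+\varepsilon\omega_{i,s}$ for $s\le t$, where the $\omega_{i,s}$ are independent and uniform on $[-1,1]^d$. All measurable policies are allowed.
- **(L) Lipschitz policies.** Each agent observes $Z_{0:t}$ exactly. For every private history, the law of its action and message is a $(1/\varepsilon)$-Lipschitz function of $z_{0:t}\in\mathcal Z^{t+1}$.

**Optimization Objective.** For either class, the lower value is
$$\underline J^N(\varepsilon)=\sup_{\text{Blue}}\ \inf_{\text{Red}}\ \mathbb E\sum_{t=0}^T r_t(\mu^N_t,\nu^N_t).$$

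**Two-Target Scenario.** Let $\mathcal X=\mathcal Y=\{-1,+1\}$, and write $\bar\mu,\bar\nu$ for the means. Red first divides itself between the two targets. Blue then does the same and receives
$$R(\mu,\nu)=\bar\mu\bar\nu-(1-\bar\mu^2).\tag{1}$$
Thus Blue wants to meet Red and to stay together. With exact observation, it follows Red's majority and secures $0$. If its aggregate response is continuous, either it always favors the same target or some Red deployment splits it evenly. In both cases Red holds it to $-1$, which Blue can secure without observing anything.

**Mean-Field Approximation.** Let $\Pi=\mathcal P(\mathcal U)^{\mathcal X}$ and $\Sigma=\mathcal P(\mathcal V)^{\mathcal Y}$ be the sets of local policies. Put
$$F_t(\mu,\nu,\pi)=\sum_{x,u}\mu(x)\pi(u\mid x)f_t(\cdot\mid x,u,\mu,\nu),$$
and define $G_t(\mu,\nu,\sigma)$ likewise for Red. For $\pi\in\Pi^T$ and $\sigma\in\Sigma^T$, let $J(\pi,\sigma)=\sum_{t=0}^Tr_t(\mu_t,\nu_t)$, where $\mu_{t+1}=F_t(\mu_t,\nu_t,\pi_t)$ and $\nu_{t+1}=G_t(\mu_t,\nu_t,\sigma_t)$.

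**Definition 1.** Fix $k\ge0$ and let $s(t)=\max\{t-k,0\}$. A strategy $\alpha$ is a sequence of maps $\pi_t=\alpha_t(\sigma_{0:t-1})$. It is *$k$-continuous* if, for each $t$ and each fixed $\sigma_{0:s(t)-1}$, the map $\sigma_{s(t):t-1}\mapsto\alpha_t(\sigma_{0:t-1})$ is continuous. Set
$$J_k=\sup_{\alpha\ k\text{-continuous}}\ \inf_{\sigma\in\Sigma^T}J(\alpha(\sigma),\sigma).$$

We have $J_0\ge J_1\ge\dots\ge J_{T-1}$, and $J_k=J_{T-1}$ for larger $k$. By backward induction, $J_0$ is the infinite-population lower value of [1, 2].

## 3 The Hierarchy of Mean-Field Limits

**Theorem 1.** *Let $\varepsilon_N\to0$ and $\log(1/\varepsilon_N)/\log N\to a\in[0,\infty]$, where $a\notin\{\frac12,\frac14,\dots,\frac1{2(T-1)}\}$. For both classes (E) and (L),*
$$\lim_{N\to\infty}\underline J^N(\varepsilon_N)=J_{k(a)},\qquad k(a)=\min\Big\{\Big\lfloor\frac1{2a}\Big\rfloor,\ T-1\Big\},$$
*with $k(0)=T-1$. Identical Blue policies using two messages attain the limit.*

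The exponents have a simple origin. The EDs fluctuate at scale $N^{-1/2}$, and one step of feedback can magnify a fluctuation by a factor of order $1/\varepsilon$. When $\varepsilon^{-k}\ll\sqrt N\ll\varepsilon^{-k-1}$, a fluctuation first affects the team's behavior $k$ steps after it appears. From then on it can break ties. Until then, the team's response is predictable and continuous.

**Proposition 1.** *For every $K$ there is a game with two states and two actions per team in which $J_k=-\min\{k,K\}$ for all $k$.*

### 3.1 Theoretical Guarantees for Finite Populations

Theorem 1 follows from two bounds.

**Theorem 2.** *Let $0\le k\le T-1$, $N\ge2$ and $\varepsilon\in(0,1]$. Against every Blue team policy in class (E) or (L), some identical Red policy holds the expected payoff to at most*
$$J_k+C\varepsilon^{-k}\sqrt{\log N/N}.$$
*Moreover, some identical Red policy that ignores $Z_{0:t}$ holds it to at most $J_{T-1}+C\varepsilon^{-T}\sqrt{\log N/N}$.*

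**Theorem 3.** *Let $\varepsilon_N\to0$ and $0\le k\le T-1$. If $k<T-1$, assume that $\varepsilon_N\le N^{-a}$ for some $a>\frac1{2(k+1)}$ and all large $N$. Then, in each class, there are identical Blue policies that guarantee $J_k-o(1)$ against all Red team policies. They use two messages if $k<T-1$, and no communication if $k=T-1$.*

*Proof of Theorem 1.* Let $k=k(a)$. Either $k=0$ or $ka<\frac12$, so the error in Theorem 2 vanishes. Either $k=T-1$ or $a>\frac1{2(k+1)}$, so Theorem 3 applies, with a slightly smaller exponent if necessary. ∎

At a critical exponent $a=1/(2k)$, the same bounds place all limit points in $[J_k,J_{k-1}]$. They also show that letting $N\to\infty$ first and $\varepsilon\to0$ afterwards gives $J_{T-1}$. Hence **policies whose Lipschitz constant does not grow with $N$ are limited to the bottom of the hierarchy**, even against an opponent that does not observe the EDs.

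Theorem 2 applies in particular to policies that send no messages. Thus, for $a<1/(2T-2)$, Theorem 1 also holds without communication.

### 3.2 Recovering the Standard Limit

Suppose that each step is followed by $R_{\rm com}-1$ idle steps. In these, states are frozen and no reward accrues, but agents display messages and receive new observations.

**Corollary 1.** *If $\varepsilon_N=N^{-a}$ with $a>0$ and $1/(2a)$ not an integer, the lower value of this game converges to $J_{\lfloor1/(2aR_{\rm com})\rfloor}$.*

*Proof.* Original step $t$ occurs at time $R_{\rm com}t$. Red's original move $s<t$ is among its last $k$ moves exactly when $t-s\le\lfloor k/R_{\rm com}\rfloor$. Blue can ignore Red's idle moves, and Red can hold them constant. So level $k$ of the new hierarchy equals $J_{\lfloor k/R_{\rm com}\rfloor}$. Apply Theorem 1. ∎

The threshold for recovering $J_0$ in every game is therefore $\log N/(2\log(1/\varepsilon))$ rounds per step. There are two ways to avoid this cost.

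**Proposition 2.**

*(i) Suppose that a fresh uniform random number is shown exactly to all agents of both teams at each time. Then, for any $\varepsilon_N\to0$, identical policies without messages guarantee $J_0-o(1)$ in each class.*

*(ii) If $f_t$ and $g_t$ do not depend on $\mu$, and $r_t$ is concave in $\mu$, then $J_0=J_{T-1}$.*

Part (ii) includes the concave-convex games with independent dynamics considered in [2, Appendix C].

## 4 Topological Obstructions under Partial Observability

A *response game with lag $j\ge1$* has horizon $j+1$ and only a terminal reward $R$. Blue agents choose their next states freely at every step. Red agents do so at time $0$ and then stay put. Initial distributions are uniform. The two-target scenario has lag $1$.

**Interception Games.** For a finite graph $\mathcal G$, let $A_{\mathcal G}(x,x')=1$ if $x,x'$ are distinct and non-adjacent, and $0$ otherwise. Put $q_{\mathcal G}(\mu)=\mu^{\mathsf T}A_{\mathcal G}\mu$. The set $K(\mathcal G)=\{q_{\mathcal G}=0\}$ of distributions supported on cliques is the clique complex of $\mathcal G$.

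Let $\mathcal G,\mathcal H$ be graphs on $\mathcal X,\mathcal Y$ whose cliques have at most $w$ vertices. Let $\gamma:\mathcal Y\to\mathcal X$ map cliques to cliques, and extend it linearly to distributions. With $n=4w^2$, the *interception game* is the response game with lag $1$ and
$$R(\mu,\nu)=2n\,q_{\mathcal H}(\nu)-\mu^{\mathsf T}A_{\mathcal G}\gamma(\nu)-n(2n+1)\,q_{\mathcal G}(\mu).\tag{2}$$
Each team pays for being scattered, and Blue pays for being far from Red. All interactions are pairwise.

**Theorem 4.** *Every interception game has $J_0=0$. If $\gamma:K(\mathcal H)\to K(\mathcal G)$ is homotopic to a constant map, then $J_1=0$. Otherwise $J_1\le-1/(4w^2)$.*

When both teams use the same graph and $\gamma$ is the identity, the value survives exactly when the clique complex is contractible. A circular corridor around one obstacle already causes a loss.

**Theorem 5.** *There is a fixed graph $\mathcal G$ such that the following hold for interception games with $w=3$ and $\mathcal H$ a cycle.*

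*(i) No algorithm decides whether $J_1=0$ or $J_1\le-1/36$.*

*(ii) Take class (E), $N'=N$ and $\varepsilon_N=1/\lceil N^{1/4}\rceil$. Then $\underline J^N(\varepsilon_N)\to J_1$, but no computable function $N_0$ of the game satisfies $|\underline J^N(\varepsilon_N)-J_1|\le1/100$ for all $N\ge N_0$.*

With exact observation, by contrast, the limit can be computed by discretization and is approached at rate $N^{-1/2}$ [1].

## 5 Conclusion

The large-population limit of a ZS-MFTG depends on how the estimation error, or the Lipschitz constant of the policy, compares with the population size. We identified this limit at every non-critical polynomial rate and showed that it can be uncomputable. For learning algorithms, Proposition 2 suggests giving the shared actor one common random input, which need not be secret. The limits at the critical exponents, and the intermediate limits without messages, remain open.

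## Appendix A: Related Work

**Mean-Field Teams.** Equilibria between large or infinite teams are studied in [5, 6]. İşeri and Zhang [7] point out that restricting to Lipschitz controls may lose equilibrium values in mean-field games.

**Continuous Strategies.** The weakness of continuous feedback in differential games is classical and goes back to Barabanova and Subbotin; see [8]. The indecision in the two-target scenario is an instance of Buridan's principle [9]. Global games [10] show that vanishing private noise can change the outcome of a coordination problem. Our reconstruction of Red's moves uses regularized least squares, as in [11].

**Distributed Computing.** Common coins are a standard route to agreement [12], and random fluctuations break symmetry in consensus dynamics [13]. The use of loop contractibility in Theorem 5 follows the undecidability proofs for asynchronous tasks in [14, 15].

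To our knowledge, the values $J_k$, their identification as limits of finite team games, and the resulting transition exponents are new.

## Appendix B: The Commitment Game

**Lemma 1.** *The function $J$ is Lipschitz. Suppose that distributions $\mu'_t,\nu'_t$ satisfy $|\mu'_0-\mu_0|+|\nu'_0-\nu_0|\le e$ and*
$$|\mu'_{t+1}-F_t(\mu'_t,\nu'_t,\pi_t)|+|\nu'_{t+1}-G_t(\mu'_t,\nu'_t,\sigma_t)|\le e\qquad(t<T).$$
*Then $\big|\sum_tr_t(\mu'_t,\nu'_t)-J(\pi,\sigma)\big|\le Ce$.*

*Proof.* The maps $F_t,G_t$ are Lipschitz in all arguments. The distance $D_t$ to the exact trajectory therefore satisfies $D_0\le e$ and $D_{t+1}\le CD_t+e$. The rewards are Lipschitz, which gives the bound. Applying it to the trajectory of another pair $(\pi',\sigma')$ shows that $J$ is Lipschitz. ∎

For a law $m$ with marginals $m(x,u)$ and $m(x)$, and for $\delta>0$, define the local policy
$$P_\delta(m)(u\mid x)=\frac{m(x,u)+\delta}{m(x)+|\mathcal U|\delta}.$$
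It is continuous in $m$, and direct subtraction gives
$$|m(x)P_\delta(m)(u\mid x)-m(x,u)|\le|\mathcal U|\delta.\tag{3}$$

Fix $k$ and consider the following game of perfect information. At stage $s=0,\dots,T-1$, Blue announces a continuous map $\lambda_t:\Sigma^{t-s}\to\Pi$ for each $t<T$ with $s(t)=s$. Call this possibly empty tuple $\Lambda_s$. It ranges over a convex set, which we equip with the supremum norm. Red then chooses $\sigma_s$. The payoff is $J(\pi,\sigma)$, where $\pi_t=\lambda_t(\sigma_{s(t):t-1})$.

Write $h_s=(\Lambda_0,\sigma_0,\dots,\Lambda_{s-1},\sigma_{s-1})$. Let $W_T(h_T)$ be the payoff, and put
$$Q_s(h_s,\Lambda)=\inf_{\sigma\in\Sigma}W_{s+1}(h_s,\Lambda,\sigma),\qquad W_s(h_s)=\sup_\Lambda Q_s(h_s,\Lambda).$$

**Lemma 2.** *All $W_s$ and $Q_s$ are bounded and continuous, and $W_0=J_k$.*

*Proof.* Boundedness is clear. Let $p,p'$ be partial plays of equal length, and complete both with the same continuation.

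If $\lambda_t$ is announced in the continuation, all its arguments are chosen there too, so the two plays have the same $\pi_t$. Otherwise, $|\pi_t-\pi'_t|$ is at most $\|\lambda_t-\lambda'_t\|_\infty$ plus the modulus of continuity of $\lambda_t$ at the distance between $p$ and $p'$.

Thus, for fixed $p$, the payoff difference tends to zero as $p'\to p$, uniformly over continuations. This bound passes through suprema and infima, which proves continuity.

A Blue strategy in the commitment game selects each $\lambda_t$ as an arbitrary function of $\sigma_{0:s(t)-1}$. This is precisely a $k$-continuous strategy. Backward induction gives $W_0=J_k$. ∎

## Appendix C: Proof of Theorem 2

*Sketch of Proof.* Blue's aggregate behavior is nearly a deterministic Lipschitz function of $Z_{0:t}$. Red can therefore forecast it $k$ steps ahead. Red treats the forecasts as announcements in the commitment game.

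*Proof.* Fix a Blue team policy and let $\delta=\sqrt{\log N/N}$.

**Step 1: Aggregate responses.** Represent all randomness of Blue agent $i$, including its initial state and transitions, by an independent seed. For a deterministic path $z_{0:t}\in\mathcal Z^{t+1}$, run the agent in isolation, using $z_s$ in place of $Z_s$ in its observations and transitions.

Let $m_t(z_{0:t})$ be the law of its state, action and chosen message at time $t$, averaged over $i$. Let $\Phi_t(z_{0:t})$ be the pair of averaged laws of its next state and its chosen message. If $z_t=(\mu,\nu,\theta)$, the first component of $\Phi_t(z_{0:t})$ is
$$\sum_{x,u}m_t(z_{0:t})(x,u)\,f_t(\cdot\mid x,u,\mu,\nu).\tag{4}$$

The uniform laws on $z+[-\varepsilon,\varepsilon]^d$ and $z'+[-\varepsilon,\varepsilon]^d$ have $L^1$ distance at most $|z-z'|/\varepsilon$. Coupling two isolated runs step by step therefore shows that $m_t$ and $\Phi_t$ are $(C/\varepsilon)$-Lipschitz in class (E). The same coupling works in class (L), using the Lipschitz bound on the policy.

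For a fixed path, the isolated agents are independent. Each $Z_{0:t}$ with $t<T$ has at most $(\kappa N+1)^{dT}$ possible values. Apply Hoeffding's inequality and a union bound over these values. With probability at least $1-1/N$, on all these paths simultaneously, the isolated EDs of states and messages are within $C\delta$ of their means.

Each actual agent coincides with its isolated copy driven by the realized path. On this event, therefore, for all $t<T$,
$$\sum_x|\mu^N_t(x)-m_t(Z_{0:t})(x)|+|(\mu^N_{t+1},\theta^N_{t+1})-\Phi_t(Z_{0:t})|\le C\delta.\tag{5}$$

**Step 2: Red's policy.** Given $Z_{0:s}$ and hypothetical moves $\sigma_s,\sigma_{s+1},\dots$, define a forecast $z^s_r=(\mu^s_r,\nu^s_r,\theta^s_r)$ by $z^s_r=Z_r$ for $r\le s$ and
$$(\mu^s_{r+1},\theta^s_{r+1})=\Phi_r(z^s_{0:r}),\qquad\nu^s_{r+1}=G_r(\mu^s_r,\nu^s_r,\sigma_r)\qquad(r\ge s).$$
For each $t$ with $s(t)=s$, put
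$$\lambda_t(\sigma_{s:t-1})=P_\delta\big(m_t(z^s_{0:t})\big).$$
These maps are continuous, so they form an announcement $\Lambda_s$.

Let $\sigma_s$ minimize $W_{s+1}(h_s,\Lambda_s,\cdot)$. A minimizer exists by Lemma 2, and we fix one for each of the finitely many values of $Z_{0:s}$. Every Red agent samples its action from $\sigma_s$.

By construction, $W_{s+1}(h_{s+1})\le W_s(h_s)$. Hence, on every play, with $\pi_t=\lambda_t(\sigma_{s(t):t-1})$,
$$J(\pi,\sigma)\le J_k.\tag{6}$$
Apply Hoeffding's inequality to the initial states, and conditionally to each Red transition. With probability at least $1-1/N$, the initial EDs are within $C\delta$ of $\mu_0,\nu_0$, and
$$|\nu^N_{t+1}-G_t(\mu^N_t,\nu^N_t,\sigma_t)|\le C\delta\qquad(t<T).\tag{7}$$

**Step 3: Forecast accuracy.** Work on the two events above, and evaluate the forecasts at Red's actual moves. For fixed $s$, let $D_j=\max_{r\le s+j}|Z_r-z^s_r|$. By (5) and (7),
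$$D_0=0,\qquad D_{j+1}\le CD_j/\varepsilon+C\delta.$$
Thus $D_j/\varepsilon\le C\varepsilon^{-j}\delta$. Since $t-s(t)\le k$,
$$|m_t(z^{s(t)}_{0:t})-m_t(Z_{0:t})|\le C\varepsilon^{-k}\delta.$$
Together with (3) and (5), this gives
$$|\mu^N_t(x)\pi_t(u\mid x)-m_t(Z_{0:t})(x,u)|\le C\varepsilon^{-k}\delta.$$
By (4) and (5), it follows that $|\mu^N_{t+1}-F_t(\mu^N_t,\nu^N_t,\pi_t)|\le C\varepsilon^{-k}\delta$.

Lemma 1, (6) and (7) now bound the realized payoff by $J_k+C\varepsilon^{-k}\delta$. The exceptional events contribute $O(1/N)$ to the expectation.

For the second assertion, take $k=T-1$, so that $s(t)=0$ for all $t<T$. Start the forecast at $\mathbb EZ_0$ instead of $Z_0$. All announcements, and hence all $\sigma_s$, are then deterministic. Now $D_0\le C\delta$, which costs one additional factor $1/\varepsilon$. ∎

## Appendix D: Proof of Theorem 3

*Sketch of Proof.* With one fresh common coin per stage, near-optimal announcements can be chosen continuously. The coin of stage $s\ge1$ is not needed until time $s+k$. The team uses those $k$ steps to magnify the fine digits of its message frequency until every agent can read them.

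Let $\mathbb T=\mathbb R/\mathbb Z$.

**Lemma 3.** *Let $S$ be a compact metric space and $A$ a convex subset of a normed space. Let $Q:S\times A\to\mathbb R$ be bounded and continuous, and suppose that $W(y)=\sup_\Lambda Q(y,\Lambda)$ is continuous. For every $\eta>0$ there is a continuous $b:S\times\mathbb T\to A$ with*
$$\int_{\mathbb T}Q(y,b(y,\xi))\,d\xi\ge W(y)-\eta\qquad(y\in S).$$

*Proof.* The open sets $\{y:Q(y,\Lambda)>W(y)-\eta/2\}$ cover $S$. Take a finite subcover, indexed by $\Lambda^1,\dots,\Lambda^l$, and a subordinate partition of unity $p_1,\dots,p_l$.

Cut $[0,1)$ into consecutive intervals of lengths $p_j(y)$, and let $b_0(y,\xi)=\Lambda^j$ on the $j$th interval. This function satisfies the inequality with $\eta/2$.

Let $b(y,\xi)$ be the average of $b_0(y,\cdot)$ over the arc $[\xi,\xi+\ell]$. It is a convex combination of the $\Lambda^j$ with jointly continuous weights. For each $y$, it equals $b_0$ outside a set of measure at most $l\ell$. Choose $\ell$ small enough. ∎

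*Proof of Theorem 3.* Fix $\eta>0$. Constants $C$ below do not depend on $\eta$. We construct Blue's policies and evaluate them against an arbitrary sequence of Red policies, one for each $N$. We treat class (E) first.

Let $\mathcal F_t$ be generated by all states and displayed messages up to time $t$, all estimates and actions before time $t$, Red's actions at time $t$, and Red's states at time $t+1$. Blue's observation noise and randomization at time $t$ are independent of $\mathcal F_t$.

**Step 1: A continuous strategy with coins.** Choose $\Lambda_0$ with $Q_0(\Lambda_0)\ge J_k-\eta$. For $s\ge1$, suppose that $h_s$ has been defined as a continuous function of $y=(\sigma_{0:s-1},\xi_{1:s-1})\in\Sigma^s\times\mathbb T^{s-1}$. Lemmas 2 and 3 give a continuous choice $\Lambda_s=b_s(y,\xi_s)$ with
$$\int_{\mathbb T}Q_s\big(h_s(y),b_s(y,\xi)\big)\,d\xi\ge W_s(h_s(y))-\eta.\tag{8}$$
This continues the induction. For $s>T-1-k$ there is nothing to announce, so $Q_s=W_s$ and no coin is used.

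The resulting local policies are jointly continuous functions
$$\pi_t=\beta_t(\sigma_{0:t-1},\xi_{1:s(t)})$$
on compact spaces. They do not depend on $N$.

**Step 2: Generating the coins.** This step is omitted if $k=T-1$. Choose
$$\frac1{2k+2}<c<\min\Big\{a,\frac1{2k+1}\Big\},$$
and let $B\sim N^c$ be an odd integer. Then
$$B\varepsilon_N\to0,\qquad\frac{B^k}{\sqrt N}\to0,\qquad\frac{B^{k+1}}{\sqrt N}\to\infty,\qquad\frac{B^{k+1}}N\to0.\tag{9}$$

Let $\theta_t$ be the fraction of agents displaying $1$, and let $\hat\theta_{i,t}$ be agent $i$'s estimate of it. At time $0$, each agent chooses a fair bit as its message. At time $t\ge1$, it chooses $1$ with probability $\operatorname{frac}(B\hat\theta_{i,t})$, and $0$ otherwise. Define
$$\xi_s=B^{k+1}\theta_s\bmod1,\qquad\hat\xi_{i,s}=B\hat\theta_{i,s+k}\bmod1.$$

We claim that, for $1\le s\le T-1-k$, in probability,
$$\mathbb E\big[e^{2\pi\mathrm ij\xi_s}\mid\mathcal F_{s-1}\big]\to0\qquad\text{for each integer }j\ne0,\tag{10}$$
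$$\max_i\operatorname{dist}_{\mathbb T}(\hat\xi_{i,s},\xi_s)\to0.\tag{11}$$

Put $p_0=\frac12$ and $p_t=\operatorname{frac}(B\theta_t)$ for $t\ge1$. We prove by induction that $1/(p_t(1-p_t))=O_P(1)$. This holds for $t=0$.

Suppose it holds at all times $r\le t$. By (9), with probability tending to one, $B\varepsilon_N<p_r<1-B\varepsilon_N$. On this $\mathcal F_r$-measurable event, for $r\ge1$,
$$\operatorname{frac}(B\hat\theta_{i,r})=p_r+B(\hat\theta_{i,r}-\theta_r),$$
which has conditional mean $p_r$. So $N\theta_{r+1}$ is binomial with parameters $(N,p_r)$ given $\mathcal F_r$. The same is true for $r=0$ by definition.

It follows that $e_{r+1}:=\theta_{r+1}-p_r=O_P(N^{-1/2})$. On the same event,
$$\begin{aligned}\Big|\mathbb E\big[e^{2\pi\mathrm ij\xi_{r+1}}\mid\mathcal F_r\big]\Big|&=\big|1-p_r+p_re^{2\pi\mathrm ijB^{k+1}/N}\big|^N\\&\le\exp\Big(-2Np_r(1-p_r)\sin^2\frac{\pi jB^{k+1}}N\Big).\end{aligned}$$
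The last two limits in (9) make this tend to zero in probability. Thus (10) holds for $s\le t+1$, and these $\xi_s$ converge in law to the uniform distribution.

Now iterate the identity $p_{r+1}\equiv Bp_r+Be_{r+1}\pmod1$. If $t+1\le k$, then, because $B$ is odd,
$$p_{t+1}\equiv\tfrac12B^{t+1}+O_P(B^k/\sqrt N)\equiv\tfrac12+o_P(1).$$
Otherwise, with $s=t+1-k\ge1$,
$$p_{s+k}\equiv B^kp_s+O_P(B^k/\sqrt N)\equiv\xi_s+o_P(1).\tag{12}$$
In both cases the limiting law of $p_{t+1}$ on $\mathbb T$ has no mass at $0$, which completes the induction. Finally, (11) follows from (12) and $|B\hat\theta_{i,s+k}-B\theta_{s+k}|\le B\varepsilon_N$.

**Step 3: Reconstructing Red's moves.** Define
$$\Psi_t(\mu,\nu,\nu')=\operatorname*{arg\,min}_{\sigma\in\Sigma}\ \|G_t(\mu,\nu,\sigma)-\nu'\|_2^2+\eta^2\|\sigma\|_2^2.$$
Since $G_t$ is affine in $\sigma$, the objective is strictly convex. The minimizer is therefore unique and, by compactness, continuous. Put $\sigma_t=\Psi_t(\mu^N_t,\nu^N_t,\nu^N_{t+1})$, which is $\mathcal F_t$-measurable.

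Let $\tilde\sigma_t(\cdot\mid y)$ be the ED of the actions taken by Red agents at $y$, chosen uniform if there are none. Given the past and these actions, Red's next states are independent with average law $G_t(\mu^N_t,\nu^N_t,\tilde\sigma_t)$. So $\nu^N_{t+1}$ is within $O_P(N^{-1/2})$ of this law. Comparing the objective at $\sigma_t$ and $\tilde\sigma_t$ yields
$$|\nu^N_{t+1}-G_t(\mu^N_t,\nu^N_t,\sigma_t)|\le C\eta+o_P(1).\tag{13}$$

**Step 4: Blue's actions.** At time $t$, agent $i$ projects its estimates of the state distributions onto the simplices. It computes
$$\hat\sigma_{i,s}=\Psi_s(\hat\mu_{i,s},\hat\nu_{i,s},\hat\nu_{i,s+1})\quad(s<t),\qquad\pi_{i,t}=\beta_t(\hat\sigma_{i,0:t-1},\hat\xi_{i,1:s(t)}).$$
It samples its action from $\pi_{i,t}$ at its own state. This rule is the same for all agents and uses only estimates received by time $t$.

Let $\pi_t=\beta_t(\sigma_{0:t-1},\xi_{1:s(t)})$. Uniform continuity, $\varepsilon_N\to0$ and (11) give $\max_i|\pi_{i,t}-\pi_t|=o_P(1)$. Given $\mathcal F_t$ and all current estimates, Blue's next states are independent. Hence
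$$|\mu^N_{t+1}-F_t(\mu^N_t,\nu^N_t,\pi_t)|=o_P(1).$$
The initial EDs also converge in probability. By (13), Lemma 1 and boundedness, the expected payoff is at least
$$\mathbb EJ(\pi,\sigma)-C\eta-o(1).\tag{14}$$

**Step 5: The guarantee.** For $1\le s\le T-1-k$, the variable $Y_s=(\sigma_{0:s-1},\xi_{1:s-1})$ is $\mathcal F_{s-1}$-measurable. For every continuous function $\varphi$,
$$\mathbb E\varphi(Y_s,\xi_s)-\mathbb E\int_{\mathbb T}\varphi(Y_s,\xi)\,d\xi\to0.$$
Indeed, (10) proves this for trigonometric polynomials in $\xi$ with coefficients continuous in $y$, and these are uniformly dense by Fejér's theorem.

Apply this to the integrand in (8). We obtain
$$\mathbb EW_{s+1}(h_{s+1})\ge\mathbb EQ_s(h_s,\Lambda_s)\ge\mathbb EW_s(h_s)-\eta-o(1).$$
The same inequality holds at the stages without coins. Summing gives $\mathbb EJ(\pi,\sigma)\ge J_k-T\eta-o(1)$.

The sequence of Red policies was arbitrary. By (14), Blue therefore guarantees $J_k-C\eta-o(1)$. Letting $\eta\to0$ sufficiently slowly proves the theorem in class (E).

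In class (L), at each time $t$ the agent privately adds fresh uniform noise of size $\varepsilon_N$ to every coordinate of $Z_{0:t}$, and then applies the same rule. By the $L^1$ bound for translated cubes in Appendix C, the resulting policy is $(1/\varepsilon_N)$-Lipschitz. The proof used only the size of the errors and the law of the current error in $\hat\theta_{i,t}$, so it applies unchanged. ∎

## Appendix E: Proofs of Propositions 1 and 2

For a terminal reward $R$, put
$$v=\min_\nu\max_\mu R(\mu,\nu),\qquad v_{\rm c}=\sup_{\chi\text{ continuous}}\min_\nu R(\chi(\nu),\nu).$$

**Lemma 4.** *Suppose response games with reward $R$ are played one after another. Each game with lag $j>k$ contributes $v$ to $J_k$, and each game with lag $j\le k$ contributes $v_{\rm c}$.*

*Proof.* Consider a game starting at time $t_0$. Red's final distribution $\nu$ is a continuous function of $\sigma_{0:t_0}$, and Blue's final distribution is set at time $t_0+j$. Blue can always play $\chi(\nu)$ for continuous $\chi$. If $j>k$, it can play an arbitrary best response to $\nu$. This proves the lower bound.

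Conversely, fix a $k$-continuous strategy and Red's moves before $t_0$. Let Red play $\sigma_{t_0}(\cdot\mid y)=\nu$ for all $y$, followed by fixed moves while frozen. Some $\nu$ holds the reward to $v$. If $j\le k$, then $\pi_{t_0},\dots,\pi_{t_0+j}$ are continuous in $\nu$, and so is Blue's final distribution. Some $\nu$ then holds the reward to $v_{\rm c}$. Red applies this argument to the games in order. ∎

*Proof of Proposition 1.* For the reward (1), $\max_\mu R=|\bar\nu|$, so $v=0$.

Let $\chi$ be continuous. If its mean vanishes somewhere, the reward there is $-1$. Otherwise its mean has constant sign, and Red moves entirely to the opposite target. The reward is then $-|\bar\mu|+\bar\mu^2-1\le-1$. Always choosing one target guarantees $-1$, so $v_{\rm c}=-1$.

Apply Lemma 4 with lags $1,\dots,K$. ∎

*Proof of Proposition 2.* (i) Repeat Appendix D with $k=0$. Take $\xi_s=\hat\xi_{i,s}$ to be the public random number, and include it in $\mathcal F_s$. Then (10) and (11) hold trivially.

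(ii) Take $\beta$ from Step 1 of Appendix D with $k=0$, and let the coins be independent and uniform. For every fixed $\sigma$, (8) gives $\mathbb E_\xi J(\beta(\sigma,\xi),\sigma)\ge J_0-T\eta$.

The flow $\nu_t$ does not depend on $\xi$. Let $m_t(x,u)=\mathbb E_\xi[\mu_t(x)\pi_t(u\mid x)]$, which is continuous in $\sigma_{0:t-1}$. Since $f_t$ does not depend on $\mu$,
$$\mathbb E_\xi\mu_{t+1}=\sum_{x,u}m_t(x,u)f_t(\cdot\mid x,u,\nu_t).$$
The strategy $\alpha_t=P_\delta(m_t)$ is continuous. By (3), Lemma 1 and Jensen's inequality,
$$J(\alpha(\sigma),\sigma)\ge\sum_tr_t(\mathbb E_\xi\mu_t,\nu_t)-C\delta\ge J_0-T\eta-C\delta.$$
Let $\eta,\delta\to0$. ∎

## Appendix F: Proof of Theorem 4

*Sketch of Proof.* A nearly cohesive distribution can be moved continuously onto the clique complex. A good continuous response then extends $\gamma$, up to homotopy, over the whole simplex. Conversely, a null-homotopy supplies a good response.

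*Proof.* By Lemma 4, $J_0=v$ and $J_1=v_{\rm c}$. Both are at most $0$, since Red can choose a point mass. Since $\gamma$ preserves cliques,
$$A_{\mathcal G}(\gamma(y),\gamma(y'))\le A_{\mathcal H}(y,y').\tag{15}$$
For any $\nu$, some $y$ has $(A_{\mathcal H}\nu)(y)\le q_{\mathcal H}(\nu)$. The point mass at $\gamma(y)$ then earns at least $0$. Thus $J_0=0$.

**Step 1: Rounding onto the complex.** Put $\tau=1/(2w)$, so that $\tau^2=1/n$. The Motzkin–Straus theorem [16] states that the quadratic form of the adjacency matrix is at most $1-1/w$ on the simplex. Hence, if $q_{\mathcal G}(\mu)\le\tau^2$,
$$\max_x\mu(x)\ge\sum_x\mu(x)^2\ge\frac1w-\tau^2\ge\frac{3\tau}2.$$
The vertices of mass greater than $\tau$ form a clique, since a non-adjacent pair would give $q_{\mathcal G}(\mu)>2\tau^2$. Therefore
$$\rho_{\mathcal G}(\mu)(x)=\frac{(\mu(x)-\tau)_+}{\sum_{x'}(\mu(x')-\tau)_+}$$
maps $\{q_{\mathcal G}\le1/n\}$ continuously into $K(\mathcal G)$. It satisfies $\rho_{\mathcal G}(\mu)\le(2/\tau)\mu$ coordinatewise. On $K(\mathcal G)$, it is homotopic to the identity along straight lines. Define $\rho_{\mathcal H}$ in the same way.

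**Step 2: Sufficiency.** Let $\Gamma:K(\mathcal H)\times[0,1]\to K(\mathcal G)$ be a homotopy from $\gamma$ to a constant $\mu_*$. Put
$$\chi(\nu)=\begin{cases}\Gamma\big(\rho_{\mathcal H}(\nu),(2nq_{\mathcal H}(\nu)-1)_+\big),&q_{\mathcal H}(\nu)\le1/n,\\ \mu_*,&\text{otherwise.}\end{cases}$$
This map is continuous, and $q_{\mathcal G}(\chi(\nu))=0$.

If $2nq_{\mathcal H}(\nu)\ge1$, then $R\ge0$, because the cross term in (2) is at most $1$. Otherwise $\chi(\nu)=\gamma(\rho_{\mathcal H}(\nu))$, and (15) bounds the cross term by
$$\rho_{\mathcal H}(\nu)^{\mathsf T}A_{\mathcal H}\nu\le(2/\tau)q_{\mathcal H}(\nu)\le2nq_{\mathcal H}(\nu).$$
Again $R\ge0$. Thus $J_1=0$.

**Step 3: Necessity.** Suppose that $J_1>-1/n$. Then some continuous $\chi$ has $R(\chi(\nu),\nu)\ge-1/n$ for all $\nu$. By (2),
$$n(2n+1)\,q_{\mathcal G}(\chi(\nu))\le2n+1.$$
So $\rho_{\mathcal G}\circ\chi$ is defined on the whole simplex $\mathcal P(\mathcal Y)$. Its restriction to $K(\mathcal H)$ is therefore null-homotopic in $K(\mathcal G)$.

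For $\nu\in K(\mathcal H)$, the cross term in (2) is at most $\tau^2$. Hence $A_{\mathcal G}(x,\gamma(y))=0$ whenever $\chi(\nu)(x)>\tau$ and $\nu(y)>\tau$. The supports of $\rho_{\mathcal G}(\chi(\nu))$ and $\gamma(\rho_{\mathcal H}(\nu))$ thus lie in a common clique.

Straight lines now give a homotopy from $\rho_{\mathcal G}\circ\chi$ to $\gamma\circ\rho_{\mathcal H}$ on $K(\mathcal H)$. The latter map is homotopic to $\gamma$, so $\gamma$ is null-homotopic. ∎

## Appendix G: Proof of Theorem 5

(i) The Novikov–Boone theorem [17] gives a finitely presented group for which no algorithm decides whether a word represents the identity. Triangulate its two-dimensional presentation complex and take the barycentric subdivision. The result is the clique complex of a graph $\mathcal G$ whose cliques have at most three vertices.

Fix a closed walk at a common base vertex for each generator. From a word we can then compute a closed walk, which we pad by pauses to length at least four. This defines a clique-preserving map $\gamma$ from a cycle $\mathcal H$ to $\mathcal G$.

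The complex $K(\mathcal H)$ is a circle, and $\gamma$ is null-homotopic exactly when the word represents the identity. By Theorem 4, distinguishing $J_1=0$ from $J_1\le-1/36$ would solve the word problem.

(ii) Convergence follows from Theorem 1 with $T=2$ and $a=1/4$.

For given $N$, the aggregate $Z_t$ has finitely many possible values $z$. The cubes $z+[-\varepsilon_N,\varepsilon_N]^d$ cut the observation space into finitely many cells with computable rational volumes. Given its cell and the true aggregate, an estimate is uniform on that cell. Its position within the cell therefore serves only as private randomization.

The game thus reduces to a finite game with rational data in which each agent has perfect recall. Its lower value is the max-min of a rational polynomial over products of simplices, and grid search computes it to any precision.

If $N_0$ were computable, we could compute $\underline J^{N_0}(\varepsilon_{N_0})$ to within $1/1000$, and hence $J_1$ to within $11/1000<1/72$. This contradicts (i). ∎
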